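# Elimination of dominated strategies forces reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning rules under which a player adjusts his mixed strategy toward higher payoffs, as a continuous function of his current strategy and payoff vector. With four or more actions, such a rule eliminates strictly dominated pure and mixed strategies in all finite games if and only if it is a steep reinforcement process. That is, the player accumulates payoffs in a score vector, possibly at a varying speed, and converts scores into strategies by a monotone choice map. No functional form is assumed. The result holds in discrete time with no differentiability, and in continuous time for locally Lipschitz dynamics. In continuous time, the choice map is generated by a convex penalty function exactly when interior equilibria of symmetric zero-sum games are stable. The characterization fails with three actions.

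## 1. Introduction

A first test of any model of learning in games is whether it teaches players to abandon strictly dominated strategies. The replicator dynamics pass this test (Akin [1]). Nachbar [10] showed that payoff monotone selection dynamics remove pure strategies dominated by pure strategies. Samuelson and Zhang [12] showed that aggregate monotone dynamics remove all dominated strategies, pure or mixed. On the other hand, the discrete replicator dynamics fail the test (Dekel and Scotchmer [3]). So do large classes of innovative dynamics (Hofbauer and Sandholm [4]) and of imitation dynamics (Mertikopoulos and Viossat [9]).

Against this background, Mertikopoulos and Sandholm [6] found an infinite-dimensional family of dynamics that pass. In their model, a player keeps a vector $y$ of cumulative payoffs and plays the strategy that maximizes $\langle y,x\rangle-h(x)$, where $h$ is a convex penalty function. When $h$ is steep at the boundary of the simplex, the scores can be recovered from the strategy, and the process becomes an ordinary game dynamic. Such dynamics can violate all the classical monotonicity conditions and still eliminate dominated strategies [7, 8]. This raises the question of what else does.

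We show that, with at least four actions, essentially nothing else does. Consider a rule $x^+=G(x,v)$ or $\dot x=F(x,v)$ that responds continuously to the current strategy $x$ and payoff vector $v$, and that improves the player's payoff against $v$. Suppose that it eliminates dominated strategies whenever all players use it. Then there is a change of coordinates $y=Y(x)$ in which the rule reads
$$y^+=y+\lambda v\qquad\text{or}\qquad \dot y=\lambda v,$$
modulo constant vectors, for some scalar $\lambda=\lambda(x,v)>0$. Moreover, $Y$ is monotone and steep. These conditions are also sufficient (Theorem 3.4). Thus the scores that [6] takes as a modeling assumption, and their additivity in payoffs, are consequences of the elimination theorem proved there. In continuous time, one further requirement, stability in zero-sum games, produces the penalty function as well (Corollary 7.2).

The closest earlier converses are those of Hofbauer and Weibull [5] and Viossat [14]; see also Cabrales and Sobel [2] for discrete time. They concern selection dynamics in which each strategy's growth rate is a function of its own payoff, and they determine which functions are admissible. There the logarithmic scores are given in advance, whereas here the main task is to prove that scores exist. The theorem of Hofbauer and Sandholm [4] has a stronger conclusion than ours, namely survival of a dominated pure strategy in a single population. However, it assumes innovation, and it does not identify the dynamics that eliminate. Nisan and Zerah [11] give sufficient conditions for learners with memory, which lie outside our framework.

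Our proofs combine several classical ideas. Cycling payoffs and nearly identical strategies are used to sustain dominated strategies in [4, 5, 14]. In discrete time, we recover the scores by a triangulation akin to the spatial proof of Desargues' theorem. In continuous time, we use Möbius nets [13] and the Lie bracket maneuvers of geometric control theory. Zhang, Du and Dong [15] apply such maneuvers to learners who are already known to be regularized.

**Paper outline.** Section 2 introduces learning rules, and Section 3 defines reinforcement rules and states the main theorem. Sections 4 and 5 construct scores in discrete and continuous time. Section 6 completes the proof, and Section 7 treats regularization. A control-theoretic construction is deferred to the appendix.

## 2. Preliminaries

### 2.1. Notation

The action set is $\mathcal A=\{1,\dots,n\}$, with $n\ge4$ except in Remark 6.2. We write $\Delta$ for the simplex of mixed strategies and $\Delta^\circ$ for its relative interior. Its tangent space $Z=\{z\in\mathbb R^n:\sum_\alpha z_\alpha=0\}$ has dimension $d=n-1\ge3$.

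The orthogonal projection of $v\in\mathbb R^n$ on $Z$ is $\bar v$, and $v$ is *nonconstant* if $\bar v\ne0$. Up to scale, the only linear relation among the vectors $\bar e_\alpha$ is $\sum_\alpha\bar e_\alpha=0$. For nonzero $z\in Z$, we set $H_z=\{v\in\mathbb R^n:\langle v,z\rangle\ge0\}$.

### 2.2. Games and dominated strategies

We consider finite games in normal form in which every player has action set $\mathcal A$. The payoff vector of player $k$ at the mixed profile $x$ is $v_k(x)\in\mathbb R^n$. We also use *three-population games*, given by Lipschitz payoff maps $V_1,V_2,V_3\colon\Delta^3\to\mathbb R^n$.

A strategy $p\in\Delta$ of player $k$ is *dominated* by $p'\in\Delta$ if $\langle v_k(x),p'-p\rangle>0$ for all $x$. Thus player $k$ has a dominated strategy exactly when $\langle v_k,z\rangle$ is everywhere positive for some $z\in Z$.

As in [6, 12], $p$ *becomes extinct* along $x(t)\in\Delta$ if $\min\{x_\alpha(t):p_\alpha>0\}\to0$. No strategy becomes extinct along an orbit that stays in a compact subset of $\Delta^\circ$.

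To build finite games we use Bernstein's theorem. If $\hat x$ is the empirical distribution of $N$ independent draws from $x$ and $\varphi$ is continuous, then $\mathbb E\varphi(\hat x)\to\varphi(x)$ uniformly in $x$ as $N\to\infty$. The same holds on products of simplices.

### 2.3. Learning rules

**Definition 2.1.** A *discrete-time rule* is a continuous map $G\colon\Delta^\circ\times\mathbb R^n\to\Delta^\circ$. A *continuous-time rule* is a locally Lipschitz map $F\colon\Delta^\circ\times\mathbb R^n\to Z$. We require *positive correlation*: for all $x$ and all nonconstant $v$,
$$\langle v,G(x,v)-x\rangle>0,\qquad\text{respectively}\qquad\langle v,F(x,v)\rangle>0.\tag{PC}$$

A player facing the payoff stream $v(t)$ follows $x(t+1)=G(x(t),v(t))$ or $\dot x=F(x,v(t))$. We call $F$ *complete* if solutions remain in $\Delta^\circ$ for all time under bounded measurable streams.

Apply (PC) to $c\mathbf 1+\varepsilon w$ for every nonzero $w\in Z$, and let $\varepsilon\downarrow0$. This shows that the player does not move when all payoffs are equal.

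*Remark 2.2.* The usual form of positive correlation also allows a player to rest at an interior state when $v$ is nonconstant. Such a rule keeps a dominated strategy alive in the game with constant payoffs $v$, so nothing is lost by excluding it.

## 3. Reinforcement rules

### 3.1. Definition and examples

A *score map* is a continuous map $Y\colon\Delta^\circ\to Z$ that is strictly monotone:
$$\langle Y(x')-Y(x),x'-x\rangle>0\qquad\text{for }x\ne x'.$$
By invariance of domain, $Y$ is a homeomorphism onto an open set $\Omega\subseteq Z$. Its inverse $Q$ is the *choice map*. We call $Y$ *steep* if $|Y(x)|\to\infty$ as $x$ approaches the boundary of $\Delta$. This is equivalent to $\Omega=Z$.

**Definition 3.1.** A rule is a *reinforcement rule* if there are a score map $Y$ and a positive function $\lambda$ such that, for all $x$ and $v$,
$$Y(G(x,v))=Y(x)+\lambda(x,v)\,\bar v,\qquad\text{respectively}\qquad DY(x)F(x,v)=\lambda(x,v)\,\bar v.\tag{R}$$
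In the second case, $DY$ is required to be invertible and locally Lipschitz.

The speed $\lambda$ is automatically continuous where $v$ is nonconstant.

*Example 3.2.* Let $Y=\nabla h$, where $h$ is a smooth, steep penalty function with positive-definite Hessian. With $\lambda\equiv1$, (R) is mirror descent in discrete time and the process of [6] in continuous time. The entropy gives $Y(x)=\overline{\log x}$, that is, exponential learning.

*Example 3.3.* If $S\ne0$ is a skew-symmetric operator on $Z$, then $Y(x)=\overline{\log x}+S\bar x$ is a steep score map that is not a gradient.

### 3.2. The main result

**Theorem 3.4.** *For a discrete-time rule or a complete continuous-time rule, the following are equivalent.*

*(a) In every finite game in which all players use the rule, dominated strategies become extinct along every orbit.*

*(b) Against every bounded payoff stream with $\liminf_{t\to\infty}\langle v(t),p'-p\rangle>0$, the strategy $p$ becomes extinct.*

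*(c) The rule is a reinforcement rule with a steep score map.*

The substance of the theorem is that (a) implies (R). We prove this in the next two sections.

## 4. Scores in discrete time

**Theorem 4.1.** *For a discrete-time rule $G$, exactly one of the following holds.*

*(i) $G$ is a reinforcement rule.*

*(ii) Some symmetric finite game with a dominated strategy has a periodic interior orbit under $G$.*

A *cycle* is a sequence $x_{i+1}=G(x_i,v_i)$, $0\le i<m$, with $x_m=x_0$. It is *one-sided* if some $z\in Z$ satisfies $\langle v_i,z\rangle>0$ for all $i$. This is the case, in particular, when the $\bar v_i$ are linearly independent.

**Lemma 4.2.** *If $G$ has a one-sided cycle, then (ii) holds.*

*Proof.* Passing to a subcycle, we may assume that $x_0,\dots,x_{m-1}$ are distinct. Take a continuous partition of unity $(\varphi_j)$ on $\Delta$ with $\varphi_j(x_j)=1$. Let $B_{ij}=\mathbb E\varphi_j(\hat x_i)$, where $\hat x_i$ is the empirical distribution of $N$ draws from $x_i$.

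As $N\to\infty$, $B$ tends to the identity. For large $N$, the system $\sum_jB_{ij}w_j=v_i$ therefore has a solution with $\langle w_j,z\rangle>0$ for all $j$.

Give each of $N+1$ players the payoff vector $\sum_j\varphi_j(\hat x)w_j$, where $\hat x$ is the empirical distribution of his opponents' actions. This vector always pairs positively with $z$. When everyone plays $x_i$, its expectation is $v_i$. So the cycle is an orbit of the game. ∎

In the next two lemmas, we assume that $G$ has no one-sided cycle. The first shows that two nearby strategies determine a direction in payoff space, and that these directions behave like the sides of triangles.

**Lemma 4.3.** *Every point of $\Delta^\circ$ lies in an open ball $U$ with the following properties.*

*(1) For distinct $x,x'\in U$, the equation $G(x,v)=x'$ has a solution. The unit vector $\delta(x,x')=\bar v/|\bar v|$ is the same for all solutions. It is continuous in $(x,x')$, and $\delta(x',x)=-\delta(x,x')$.*

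*(2) Put $L(x,x')=\mathbb R\,\delta(x,x')$. For distinct $a,x,x'\in U$, the lines $L(a,x)$, $L(x,x')$, $L(x',a)$ are either all equal, or distinct and coplanar.*

*Proof.* (1) By (PC) and compactness, if $U$ is small then $\langle v,G(x,v)-x'\rangle>0$ for all $x,x'\in U$ and all unit vectors $v\in Z$. By Brouwer's theorem, $G(x,v)=x'$ has a solution in the unit ball of $Z$.

Suppose that $G(x,v)=x'$ and $G(x',w)=x$, with $x\ne x'$. Then $\bar v$ and $\bar w$ are nonzero. They are parallel, since otherwise the cycle would be one-sided. By (PC) they point in opposite directions. Fixing $w$ and varying $v$ shows that $\delta$ is well defined and antisymmetric. Continuity follows by extracting convergent subsequences of solutions in the unit ball.

(2) The three lines are coplanar, since otherwise $a\to x\to x'\to a$ would be a one-sided cycle. Suppose that exactly two coincide, say $L(a,x)=L(a,x')\ne L(x,x')$.

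Write $x=G(a,v)$. Since $d\ge3$, we can choose $w\in Z$ outside $L(a,x)+L(x,x')$. For small $\varepsilon>0$, put $\tilde x=G(a,v+\varepsilon w)$. Then $L(a,\tilde x)$ and $L(a,x')$ span the plane $\operatorname{span}(\bar v,w)$. This plane does not contain $L(x,x')$, so by continuity it does not contain $L(\tilde x,x')$. This contradicts coplanarity for $a,\tilde x,x'$. ∎

Call a continuous map $Y$, defined on an open ball inside such a set $U$, a *chart* if $Y(x')-Y(x)$ is a positive multiple of $\delta(x,x')$ for all $x\ne x'$.

**Lemma 4.4.** *Every point of $\Delta^\circ$ lies in the domain of a chart. On their common domain, two charts differ by a map $y\mapsto cy+y_0$ with $c>0$.*

*Proof.* Fix $o\in U$. Small steps from $o$ with independent payoffs in $Z$ give points $a,b\in U$ with $L(o,a)\ne L(o,b)$. By Lemma 4.3, the lines $L(a,b)$, $L(a,x)$, $L(b,x)$ are distinct and coplanar for all $x$ in a small ball $W$ around $o$. Let $P(x)$ be the plane they span.

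Fix distinct $A,B\in Z$ with $B-A\in L(a,b)$. Define $Y(x)$ as the intersection point of the affine lines $A+L(a,x)$ and $B+L(b,x)$. It is continuous in $x$ and does not lie on the line $AB$. We claim that
$$Y(x')-Y(x)\in L(x,x')\qquad\text{for distinct }x,x'\in W.\tag{4.1}$$

Suppose first that $P(x)\ne P(x')$. Then $A,B,Y(x),Y(x')$ are affinely independent. Hence
$$L(a,x)+L(a,x')\qquad\text{and}\qquad L(b,x)+L(b,x')$$
are distinct planes. Both contain $Y(x')-Y(x)$ by construction, and both contain $L(x,x')$ by Lemma 4.3. This gives (4.1).

If $P(x)=P(x')$, write $x'=G(a,v)$ and choose $w\in Z\setminus P(x)$. The previous case applies to $x$ and $G(a,v+\varepsilon w)$, and (4.1) follows as $\varepsilon\to0$.

Next, $Y$ is injective. If $Y(x)=Y(x')$ with $x\ne x'$, then $L(a,x)=L(a,x')$ and $L(b,x)=L(b,x')$. By Lemma 4.3, $L(x,x')$ equals both $L(a,x)$ and $L(b,x)$, which is impossible.

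So $Y(x')-Y(x)=\mu(x,x')\delta(x,x')$ with $\mu$ continuous and nowhere zero. The set of ordered pairs of distinct points of $W$ is connected. Thus $Y$ or $-Y$ is a chart.

Finally, charts are open maps by invariance of domain. The transition map $T$ between two charts satisfies $T(y')-T(y)=c(y,y')(y'-y)$ with $c>0$. Summing around a nondegenerate triangle shows that $c$ takes the same value on its three sides. Hence $c$ is constant. ∎

*Proof of Theorem 4.1.* Under (i), $\langle Y(x(t)),z\rangle$ increases strictly as long as $\langle v(t),z\rangle>0$, so (ii) fails.

Conversely, suppose that (ii) fails. By Lemma 4.2 there is no one-sided cycle. Since $\Delta^\circ$ is simply connected, Lemma 4.4 and the monodromy principle give a continuous map $Y\colon\Delta^\circ\to Z$ that is a chart near every point. By (PC), $\langle Y(x')-Y(x),x'-x\rangle>0$ for distinct points in a common chart. Subdividing segments extends this inequality to all pairs. So $Y$ is a score map, and (R) holds for steps within a chart.

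It remains to treat long steps. Fix $x$ and a nonconstant $v$, and put $y(s)=Y(G(x,sv))$. Then $y(s)\ne y(0)$ for $s>0$. Let $I$ be the set of $s\in(0,1]$ for which the segment $[y(0),y(s)]$ lies in $\Omega$. It is relatively open and contains all small $s$.

Let $s\in I$. By subdividing the segment, we can return from $G(x,sv)$ to $x$ in finitely many steps, whose projected payoffs are positive multiples of $y(0)-y(s)$. The resulting cycle is one-sided unless $\bar v$ is a positive multiple of $y(s)-y(0)$. So $y(s)$ lies on the ray $y(0)+(0,\infty)\bar v$.

If $(0,s_0)\subseteq I$, then $y([0,s_0])$ is a connected subset of the closed ray. It therefore contains $[y(0),y(s_0)]$, and $s_0\in I$. Hence $I=(0,1]$, and the case $s=1$ gives (R). ∎

*Remark 4.5.* Symmetric two-player games already force the existence of $Y$, and (R) for short steps. Indeed, Lemmas 4.3 and 4.4 only need to exclude cycles of length two or three with independent $\bar v_i$. By continuity of $\delta$, their states may be taken affinely independent. Choose $z$ with $\langle v_i,z\rangle=1$ for all $i$. Then choose an affine map from $\Delta$ to $\{v:\langle v,z\rangle=1\}$ sending each $x_i$ to $v_i$. This map defines an $n\times n$ game with a dominated strategy and an interior orbit of period two or three.

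## 5. Scores in continuous time

In continuous time, payoffs along an orbit cannot jump, so a different argument is needed. It also yields a robust form of survival.

Call a nonzero $z\in Z$ *exploitable* under $F$ if there are a three-population game $V$, a nonempty open set of initial states, and a compact set $C\subset(\Delta^\circ)^3$ with the following property. In every game $V'$ sufficiently close to $V$ in the uniform norm, $\langle V_1',z\rangle>0$ everywhere, and all orbits from these initial states remain in $C$.

**Theorem 5.1.** *For a continuous-time rule $F$, exactly one of the following holds.*

*(i) $F$ is a reinforcement rule.*

*(ii) Some $z$ is exploitable under $F$.*

*In case (ii), some finite game with a dominated strategy has an orbit that stays in a compact subset of the interior.*

We rely on the following criterion, proved in the appendix. Its second condition is trivially met when $b=0$.

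**Proposition 5.2.** *Let $x_0\in\Delta^\circ$ and $b,z\in Z$, with $z\ne0$. Then $z$ is exploitable if both of the following hold.*

*(1) For some $w_1,\dots,w_m\in H_z$, the vector $-b$ is interior to the convex cone generated by the $F(x_0,w_i)$.*

*(2) As $\rho\downarrow0$, the state can be moved from $x_0$ to $x_0+\rho b+o(\rho)$ in time $o(1)$, by piecewise constant payoffs from a fixed finite subset of $H_z$.*

### 5.1. Linearity in payoffs

By (PC), the self-map $v\mapsto F(x,v)/|F(x,v)|$ of the unit sphere of $Z$ is homotopic to the identity, hence onto. So every direction of motion at $x$ is produced by some payoff vector.

**Lemma 5.3.** *Suppose that neither $z$ nor $-z$ is exploitable. For each $x$, there is a nonzero linear form $\omega$ on $Z$ such that $\omega(F(x,\cdot))$ is nonnegative on $H_z$ and nonpositive on $H_{-z}$.*

*Proof.* By Proposition 5.2 with $b=0$, neither $F(x,H_z)$ nor $F(x,H_{-z})$ generates $Z$ as a convex cone. So each lies in a closed half-space bounded by a hyperplane through the origin. These half-spaces cover all directions, so they are opposite. ∎

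**Lemma 5.4.** *Suppose that no $z$ is exploitable. For each $x$, there is an invertible operator $M$ on $Z$ such that $F(x,v)$ is a positive multiple of $M\bar v$ for all $v$.*

*Proof.* For a subspace $W\subseteq Z$, let $\Phi(W)=\operatorname{span}\{F(x,v):\bar v\in W\}$. By (PC), no nonzero vector of $W$ is orthogonal to $\Phi(W)$. Hence $\dim\Phi(W)\ge\dim W$. Lemma 5.3 gives equality for hyperplanes.

Equality holds for all $W$, by downward induction. Suppose that it holds in dimension $k+1\le d-1$ and fails for some $W$ of dimension $k$. Then $\Phi(W')=\Phi(W)$ for every $W'\supset W$ of dimension $k+1$. These subspaces cover $Z$, so $\dim\Phi(Z)=k+1<d$, a contradiction.

Thus $\Phi$ is a continuous map of the set of lines of $Z$ onto itself. Recall that a *frame* is a set of $d+1$ lines, any $d$ of which are independent. Choose a frame and a preimage of each of its lines. The preimages form a frame, because $\Phi$ preserves inclusions and dimensions. So some invertible linear map $M$ agrees with $\Phi$ on a frame.

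Let $\mathcal L$ be the set of lines on which $\Phi$ and $M$ agree. If $W$ is spanned by members of $\mathcal L$, then $\Phi(W)=MW$ by dimension. Hence any line that is an intersection of such spans belongs to $\mathcal L$. For $d\ge3$, these operations generate from a frame all lines with rational coordinates relative to it; this is the Möbius net [13]. So $\mathcal L$ is dense, and by continuity it contains every line.

We obtain $F(x,v)=\lambda(v)M\bar v$, with $\lambda$ continuous and nonzero on the connected set of nonconstant vectors. Replace $M$ by $-M$ if necessary. ∎

### 5.2. Integrability

The next result uses only domination between pure strategies.

**Proposition 5.5.** *Suppose that no vector $e_\alpha-e_\beta$ is exploitable, and that the vectors $F(x,e_\alpha)$, $\alpha\in\mathcal A$, generate $Z$ as a convex cone at every $x$. Then there is a map $Y\colon\Delta^\circ\to Z$, with invertible and locally Lipschitz derivative, such that $\psi=DY(x)F(x,v)$ always satisfies*
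$$v_\alpha\ge v_\beta\ \Longrightarrow\ \psi_\alpha\ge\psi_\beta.\tag{5.1}$$

*Proof. Step 1: a coframe.* By the spanning assumption, the points $F(x,e_\alpha)$ are the vertices of a simplex containing $0$ in its interior. Let $c_\alpha(x)>0$ be the barycentric coordinates of $0$, and put $f_\alpha(x)=c_\alpha(x)F(x,e_\alpha)$. These vector fields are locally Lipschitz and sum to zero. So $\theta(f_\alpha)=\bar e_\alpha$ defines a locally Lipschitz, invertible, $Z$-valued one-form $\theta=(\theta_\alpha)_{\alpha\in\mathcal A}$.

Take $z=e_\alpha-e_\beta$ in Lemma 5.3. The form $\omega$ vanishes on $f_\gamma$ for $\gamma\notin\{\alpha,\beta\}$ and is nonnegative on $f_\alpha$. It is therefore a positive multiple of $\theta_\alpha-\theta_\beta$. Hence $\theta(F(x,v))$ has property (5.1). In particular, $F(x,-e_\gamma)$ is a positive multiple of $-f_\gamma(x)$.

It remains to find a positive multiple of $\theta$ that is exact.

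*Step 2: brackets.* By Rademacher's theorem, all the $f_\gamma$ are differentiable at almost every $x_0$. Fix such a point and distinct $\alpha,\beta,\gamma,\kappa$. We claim that $\theta_\alpha-\theta_\beta$ vanishes on $b=[f_\gamma,f_\kappa](x_0)$.

If not, exchange $\gamma$ and $\kappa$ if necessary so that $\theta_\alpha(b)<\theta_\beta(b)$, and let $z=e_\alpha-e_\beta$. The payoffs $e_\alpha$ and $\pm e_\mu$, $\mu\notin\{\alpha,\beta\}$, lie in $H_z$. Their velocities at $x_0$ generate the half-space $\{\theta_\alpha\ge\theta_\beta\}$, whose interior contains $-b$.

Now follow $f_\gamma,f_\kappa,-f_\gamma,-f_\kappa$ for time $\sqrt\rho$ each. This leads from $x_0$ to $x_0+\rho b+o(\rho)$. The usual expansion applies because replacing the fields by their affine parts at $x_0$ changes the endpoint by $o(\rho)$. Up to a change of time, this path is produced by the payoffs $\pm e_\gamma,\pm e_\kappa\in H_z$. So $z$ is exploitable by Proposition 5.2, a contradiction.

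*Step 3: a structure equation.* By Step 2, almost everywhere
$$[f_\gamma,f_\kappa]=a_{\gamma\kappa}f_\gamma-a_{\kappa\gamma}f_\kappa,$$
with measurable, locally bounded coefficients. Summing over $\kappa\ne\gamma$ gives
$$0=\Big(\sum_{\kappa\ne\gamma}a_{\gamma\kappa}\Big)f_\gamma-\sum_{\kappa\ne\gamma}a_{\kappa\gamma}f_\kappa.$$
All coefficients in this relation must be equal. Thus $a_{\kappa\gamma}=a_\gamma$ is independent of $\kappa$, and $\sum_\gamma a_\gamma=0$.

So $\eta(f_\gamma)=a_\gamma$ defines a locally bounded one-form. Since $d\theta(f_\gamma,f_\kappa)=-\theta([f_\gamma,f_\kappa])$, we get
$$d\theta_\alpha=\eta\wedge\theta_\alpha\qquad\text{almost everywhere, for every }\alpha.\tag{5.2}$$

*Step 4: an integrating factor.* Let $\zeta$ be a compactly supported Lipschitz form of degree $d-3$. By (5.2) and $\eta\wedge\eta=0$,
$$\int\eta\wedge d(\theta_\alpha\wedge\zeta)=-\int\eta\wedge\theta_\alpha\wedge d\zeta=-\int d\theta_\alpha\wedge d\zeta=0.$$
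The last equality follows by mollification and Stokes' theorem. Every smooth compactly supported form of degree $d-2$ is a sum of forms $\theta_\alpha\wedge\zeta$. Hence $d\eta=0$ in the sense of distributions.

Since $\Delta^\circ$ is convex, $\eta=-dg$ for a locally Lipschitz function $g$. By (5.2), $e^g\theta$ is closed. So $e^g\theta=DY$ for some $Y$. ∎

*Remark 5.6.* The spanning assumption holds whenever $F(x,e_\alpha)$ points from $x$ toward $e_\alpha$, as it does for the replicator, Smith and Brown–von Neumann–Nash dynamics. Under this assumption, eliminating pure strategies dominated by pure strategies already forces scores whose growth rates are weakly ordered like the payoffs.

*Proof of Theorem 5.1.* Under (i), suppose that an orbit stays in a compact subset of the interior and that $\langle V_1,z\rangle>0$ everywhere. Then $\langle Y(x_1(t)),z\rangle$ grows at least linearly, which is impossible. So (ii) fails.

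Conversely, suppose that no $z$ is exploitable. Lemma 5.4 implies the spanning assumption of Proposition 5.5, which provides $Y$. By (5.1), $DY(x)M\bar e_\alpha$ is a positive multiple of $\bar e_\alpha$ for each $\alpha$. Summing over $\alpha$ shows that these multiples are equal, which gives (R). By (PC), $\langle u,DY(x)u\rangle>0$ for nonzero $u\in Z$, so $Y$ is a score map.

For the last assertion, take three groups of $N+1$ players. For each player, fix $N$ other players in each group. If he belongs to group $k$, pay him $V_k$ evaluated at the three empirical distributions of their actions. Players in the first group then have a dominated strategy.

On the invariant set where all members of each group play alike, the dynamics are those of a three-population game. By Bernstein's theorem, this game is uniformly close to $V$ for large $N$. It therefore has orbits that remain in $C$. ∎

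## 6. Elimination and steepness

*Proof of Theorem 3.4.* Clearly (b) implies (a).

*(a) implies (c).* By Theorems 4.1 and 5.1, the rule is a reinforcement rule. Suppose that $\Omega\ne Z$. Then some open ball contained in $\Omega$ has a boundary point $y^*\notin\Omega$. Let $\nu$ be its outer normal there.

The hyperplane $\nu^\perp\subset Z$ contains a vector with a unique largest coordinate. Indeed, either it contains a vector with distinct coordinates, or it equals $\{v_\beta=v_\gamma\}$ and contains $\bar e_\alpha$ for $\alpha\notin\{\beta,\gamma\}$. Perturbing this vector gives $v,w\in Z$ with the same unique best action $\alpha$ and with
$$\langle v,\nu\rangle>0>\langle w,\nu\rangle.$$
For small $\varepsilon>0$, the segment $[y^*-\varepsilon v,y^*)$ and the point $y^*+\varepsilon w$ lie in $\Omega$.

Start at $Q(y^*-\varepsilon v)$ in the game with constant payoffs $v$. The score $y(t)$ advances along the segment and cannot reach or pass $y^*$. In discrete time, this is because $s\mapsto Y(G(x,sv))$ is a continuous path in $\Omega$ along the same line.

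By (a), $x(t)\to e_\alpha$. So the limit of $y(t)$ is not in $\Omega$, and it must be $y^*$. Put $q=Q(y^*+\varepsilon w)$. Monotonicity gives
$$0\le\langle Y(q)-y(t),q-x(t)\rangle\longrightarrow\varepsilon\langle w,q-e_\alpha\rangle<0,$$
a contradiction.

*(c) implies (b).* Put $z=p'-p$. After discarding an initial period, we have $\langle v(t),z\rangle\ge c>0$. Let $s(t)$ be the sum or integral of $\lambda$ along the orbit, and let $y(t)=Y(x(t))$. Then
$$|y(t)-y(0)|=O(s(t)),\qquad\langle y(t)-y(0),z\rangle\ge c\,s(t).$$
If $s$ were bounded, steepness would keep $x(t)$ in a compact subset of $\Delta^\circ$. Then $\lambda$ would be bounded away from zero, which is absurd. So $s(t)\to\infty$.

Suppose that $p$ survives. Along some sequence $t_j\to\infty$, we have $x(t_j)\to x^*$ with $\operatorname{supp}p\subseteq\operatorname{supp}x^*$, and $y(t_j)/s(t_j)\to w$ with $\langle w,z\rangle\ge c$.

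Divide the inequality $\langle y(t_j)-Y(q),x(t_j)-q\rangle\ge0$ by $s(t_j)$ and pass to the limit. This gives $\langle w,x^*-q\rangle\ge0$ for all $q\in\Delta^\circ$, hence for all $q\in\Delta$. But $q=x^*+\varepsilon z$ lies in $\Delta$ for small $\varepsilon>0$, and it violates this inequality. ∎

For rules that treat equally successful actions proportionally, only one score map is possible. In continuous time, the next result says that the aggregate monotonicity condition of [12] is necessary as well as sufficient within this class.

**Corollary 6.1.** *Suppose that a rule as in Theorem 3.4 leaves $x_\alpha/x_\beta$ unchanged whenever $v_\alpha=v_\beta$. Then it eliminates dominated strategies in all finite games if and only if it is exponential learning with a variable speed.*

*Proof.* It suffices to identify the score map of a reinforcement rule with this property. Write $Y(x)=T(\overline{\log x})$. The payoffs $\pm se_\gamma$ move both $Y(x)$ and $\overline{\log x}$ along $\pm\bar e_\gamma$. So $T$ maps each line parallel to $\bar e_\gamma$ into a parallel line.

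In the basis $\bar e_1,\dots,\bar e_{n-1}$, the coordinate $T_\alpha$ therefore depends only on $y_\alpha$. The direction $\bar e_n$ gives
$$T_\alpha(y_\alpha+t)-T_\alpha(y_\alpha)=T_\beta(y_\beta+t)-T_\beta(y_\beta)$$
for all $y$ and $t$. Hence the $T_\alpha$ are affine with a common slope, which is positive by monotonicity. ∎

*Remark 6.2.* Theorem 3.4 fails for $n=3$. Let $y=\overline{\log x}$ have increments, or velocity,
$$\psi_\alpha(v)=\sum_\beta(v_\alpha-v_\beta)^5.$$
This rule satisfies (PC), because $\psi(v)$ is ordered like $v$. It is not a reinforcement rule, by the proof of Corollary 6.1 and the fact that $\psi(3,1,0)=(275,-31,-244)$ is not parallel to $\overline{(3,1,0)}$.

On the plane $Z$, $\psi$ is the gradient of an even, homogeneous, strictly convex function. So it is an odd homeomorphism taking rays to rays. It maps each half-plane $\{\langle\cdot,z\rangle>0\}$ onto a half-plane $\{\langle\cdot,z'\rangle>0\}$. It also fixes the rays through $\pm\bar e_\alpha$, so $z'$ has the same sign pattern as $z$.

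If $p$ is dominated by $p+z$, it follows that $\sum_\alpha z'_\alpha\log x_\alpha(t)\to\infty$. Hence $\min\{x_\alpha(t):z_\alpha<0\}\to0$, and $p$ becomes extinct.

## 7. Stability and regularization

Example 3.3 shows that elimination alone does not produce a penalty function. What is missing is the behavior in zero-sum games established in [6].

**Proposition 7.1.** *For a continuous-time reinforcement rule, the following are equivalent.*

*(i) $Y=\nabla h$ for a function $h\colon\Delta^\circ\to\mathbb R$ with positive-definite Hessian.*

*(ii) For every skew-symmetric matrix $A$, every interior symmetric equilibrium is Lyapunov stable under $\dot x=F(x,Ax)$.*

*Proof.* That (i) implies (ii) is the Bregman argument of [6]. An interior equilibrium $x^*$ satisfies $Ax^*=0$. The function $h(x^*)-h(x)-\langle Y(x),x^*-x\rangle$ has a strict minimum at $x^*$. Its derivative along orbits is $\lambda\langle Ax,x-x^*\rangle=0$.

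If (i) fails, then $M=DY(x^*)^{-1}$ is not symmetric at some $x^*$. Let
$$S=M^\top-M,\qquad P=I-x^*\mathbf 1^\top,\qquad A=P^\top SP.$$
Then $A$ is skew-symmetric, $Ax^*=0$, and $\overline{Ax}=S(x-x^*)$ on $\Delta$.

Up to a change of time, the dynamics are $\dot x=DY(x)^{-1}S(x-x^*)$. Their linearization $MS$ at $x^*$ has trace $\frac12\operatorname{tr}(S^\top S)>0$. So $x^*$ is unstable. ∎

Combining this with Theorem 3.4 gives the converse to [6].

**Corollary 7.2.** *A complete continuous-time rule eliminates dominated strategies in all finite games and has property (ii) above if and only if it has the form*
$$\dot y=\lambda(x,v)\,\bar v,\qquad x=\operatorname*{arg\,max}_{q\in\Delta^\circ}\{\langle y,q\rangle-h(q)\},$$
*where $\lambda>0$ and $h$ is steep, with a positive-definite, locally Lipschitz Hessian.*

Here $h$ need not be bounded, so the log-barrier, a limiting case in [6], is included.

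## Appendix A. Proof of Proposition 5.2

We first trap one population using time-dependent payoffs. We then replace time by two populations that act as a clock.

*Step 1: a trapping feedback.* We construct a closed ball $B\subset\Delta^\circ$ and a Lipschitz map $u\colon[0,T]\times\Delta\to H_z$, vanishing for $t$ near $0$ and $T$. The equation $\dot x=F(x,u(t,x))$ will carry $B$ into its interior at time $T$.

Put $g_i=F(x_0,w_i)$. By condition (1), the $g_i$ span $Z$, and $\sum_ic_ig_i=-b$ for some $c_i>0$. Choose $\kappa\in(0,1)$ and linear forms $\ell_i$ on $Z$ such that
$$\sum_i\ell_i(\sigma)g_i=\kappa\sigma,\qquad|\ell_i(\sigma)|\le c_i/2\quad\text{for }|\sigma|\le2.$$
Let $B$ have center $x_0$ and radius $R\rho$. Set
$$\sigma(x)=\frac{x_0-x}{R\rho},\qquad\tau_i(x)=\rho\big(c_i+\ell_i(\sigma(x))\big),$$
with $\tau_i$ truncated to $[\rho c_i/2,3\rho c_i/2]$. We take $R$ large and then $\rho$ small. Constants in $O(\cdot)$ are independent of $R$.

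First apply the payoff stream of condition (2), multiplied by a Lipschitz cutoff with values in $[0,1]$. The cutoff vanishes near the endpoints and switching times, and equals $1$ outside a set of measure $\rho^2$. By Gronwall's inequality, every $x\in B$ is displaced by $\rho b+o(\rho)$, uniformly in $x$.

Next run $m$ periods, the $i$th of length $2\rho c_i$. At time $s$ into that period, use the payoff
$$r(s)\,r(\tau_i(x)-s)\,w_i,\qquad r(s)=\min\{1,\max\{0,s/\rho^2\}\}.$$
During these periods, $x$ stays within $O(\rho)$ of $x(0)$. Hence $\sigma(x)=\sigma(x(0))+O(1/R)$, and $|\frac{d}{dt}\tau_i(x(t))|=O(1/R)\le\frac12$.

So the payoff equals $w_i$ for a time $\tau_i(x(0))+O(\rho/R)+O(\rho^2)$. For the rest of the period it is zero, except during a time $O(\rho^2)$. Adding all displacements gives
$$x(T)-x(0)=\kappa\rho\,\sigma(x(0))+O(\rho/R)+o(\rho).$$
Therefore
$$|x(T)-x_0|\le(R-\kappa)\rho+O(\rho/R)+o(\rho)<R\rho.$$

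*Step 2: a clock.* Choose $q,q'\in\Delta^\circ$ at distance $D>0$, such that the closed balls of radius $2D$ around them lie in $\Delta^\circ$. By (PC), a population $\xi$ with payoffs $q-\xi$ moves closer to $q$. The rate is bounded away from zero on each annulus $0<\varepsilon\le|\xi-q|\le2D$. The same holds for $q'$.

Denote the two clock populations by $\xi,\zeta$. Define four distances and four pairs of payoffs, indexed modulo $4$:
$$\begin{aligned}
d_1&=|\zeta-q|,&W^1&=(q'-\xi,\ q-\zeta),\\
d_2&=|\xi-q'|,&W^2&=(q'-\xi,\ q'-\zeta),\\
d_3&=|\zeta-q'|,&W^3&=(q-\xi,\ q'-\zeta),\\
d_4&=|\xi-q|,&W^4&=(q-\xi,\ q-\zeta).
\end{aligned}$$
Under $W^j$, both $d_j$ and $d_{j+1}$ decrease. Moreover, $W^j$ and $W^{j+1}$ give the same payoffs to the population measured by $d_{j+1}$.

Take $0<\varepsilon'<\varepsilon<D/4$. Let $\chi\colon\mathbb R_+\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\varepsilon]$ and to $0$ on $[\varepsilon+\varepsilon',\infty)$. Put $\chi_j=\chi(d_j)$, and give the clock the payoffs
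$$W=\sum_j\chi_j(1-\chi_{j+1})W^j.$$
When $d_j\le\varepsilon$ we have $\chi_{j+2}=0$, so $W=(1-\chi_{j+1})W^j+\chi_{j+1}W^{j+1}$.

Suppose that $d_{j-1},d_j\le\varepsilon$, and call what follows *stage $j$*. The clock follows $W^j$ until $d_{j+1}$ has fallen from at least $D-\varepsilon$ to $\varepsilon+\varepsilon'$. This takes a time bounded below independently of $\varepsilon'$. By then $d_j\le\varepsilon-\mu$, for some $\mu>0$ independent of $\varepsilon'$.

The distance $d_{j+1}$ continues to fall and reaches $\varepsilon$ in time $O(\varepsilon')$. Meanwhile, $d_j$ changes by $O(\varepsilon')$. For small $\varepsilon'$, stage $j$ thus ends with $d_j<\varepsilon$ and $d_{j+1}=\varepsilon$. Stage $j+1$ then begins.

*Step 3: coupling.* Let $\xi_0(t)$ be the orbit from $q$ under the payoffs $q'-\xi$. Since $|\xi_0(t)-q'|$ has a continuous negative derivative, there is a nonincreasing Lipschitz function $\Theta\colon\mathbb R_+\to[0,T]$ with $\Theta(|\xi_0(t)-q'|)=t$ on $[0,T]$. Give the first population the payoffs
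$$\chi_1\,u(\Theta(d_2),x)\in H_z,$$
and call the resulting three-population game $V^0$. Let $K=B\times\{d_4\le\varepsilon\}\times\{d_1\le\varepsilon\}$. Fix $\varepsilon$ small, and then $\varepsilon'$ small.

Consider an orbit starting in $K$. During stage 1, which lasts longer than $T$, $\Theta(d_2)$ is uniformly close to $\min\{t,T\}$. By Step 1, $x$ ends this stage in the interior of $B$.

It then rests during the other three stages: $\Theta(d_2)=T$ in stage 2, $\chi_1=0$ in stage 3, and $\Theta(d_2)$ is close to $0$ in stage 4. Just after stage 4, the whole state lies in the interior of $K$.

*Step 4: robustness.* Every orbit of $V^0$ from $K$ thus enters the interior of $K$ at some positive time. By Gronwall's inequality, the same time works for nearby initial states and for all games uniformly close to $V^0$.

Cover $K$ by finitely many such neighborhoods. We obtain $\varepsilon_0>0$ and a compact set $C\subset(\Delta^\circ)^3$ with the following property. In every game within $\varepsilon_0$ of $V^0$, orbits from $K$ return to $K$ after times bounded away from zero, without leaving $C$. They therefore remain in $C$ forever.

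Finally, add $\varepsilon_0z/(2|z|)$ to the payoffs of the first population. The resulting game shows that $z$ is exploitable. ∎
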